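# Projected Semi-Stochastic Gradient Descent under Two Linear Equations: Variance Reduction Costs √d per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether projected semi-stochastic gradient descent (PS2GD) can run as cheaply as projected SGD when the data are sparse and a few linear equations couple the $d$ variables. On every standard-form polytope with two equations, we compute the exact iterates of SGD in polylogarithmic amortized time per nonzero, and those of PS2GD in time $\tilde O(\sqrt d)$. Under the online matrix-vector conjecture the exponent $1/2$ is optimal, even for least squares with uniformly random samples. Variance reduction therefore makes a step polynomially more expensive. For any fixed number $k$ of equations we give a sublinear implementation, and we show under the tensor form of the conjecture that the best exponent is $1-\Theta(1/k)$.

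## 1 Introduction

Consider the constrained problem
$$\min_{w\in\mathcal W}\Big\{F(w):=\frac1n\sum_{i=1}^n g_i(a_i^Tw)+q^Tw\Big\},\tag{1}$$
where each function $g_i(a_i^Tw)$ is convex and has an $L$-Lipschitz gradient. Liu and Takáč [13] proposed PS2GD for (1) over polytopes, and they count among its benefits that its steps are as cheap as those of SGD. This is true for the number of component gradients. We ask whether it is true for running time, under the following assumptions.

**Assumption 1.** The vectors $a_i$ in any mini-batch have at most $s\ge1$ nonzero entries in total. Each $g_i'$ can be evaluated in constant time.

**Assumption 2.** For a fixed $k$, the feasible set is a nonempty compact set
$$\mathcal W=\{w\in\mathbb R^d: w\ge0,\ Cw=c\},\qquad C\in\mathbb R^{k\times d}.$$

*Remark 1.* The simplex has $k=1$. Long-only portfolios with a prescribed return, and sample weights with a prescribed mean, have $k=2$. Often $s\ll d$: the data sets in [13] have between 0.03% and 0.16% nonzero entries. The experiments there use a box, whose coordinates do not interact under projection.

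*Remark 2.* Time counts arithmetic operations and comparisons on real numbers. The notation $\tilde O$ hides powers of $\log d$, and constants may depend on $k$. We write $[m]=\{1,\dots,m\}$, $[x]_+=\max\{x,0\}$, and $e_j$ for a unit vector.

***Related Work.*** One projection onto $\mathcal W$ takes $O(d)$ time [17]. For $k\ge2$ we know of no better published bound per step, with or without variance reduction. Duchi et al. [6] maintain projected SGD on the $\ell_1$ ball in $O(s\log d)$ time per step.

Variance-reduced methods add a dense vector at every step. For separable regularizers this is handled by lazy updates [11, 12, 20], and for block-separable ones by modifying the method [19]. The closest work is that of Carmon et al. [3]. They support a fixed dense term exactly on the Euclidean ball and approximately for entropic steps on the simplex. Like them, we absorb sparse changes by merging groups of doubling size, an idea of Bentley and Saxe [2].

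Our structure maintains sums over a growing upper envelope of planes. A square root also appears in the number of changes to an incremental Voronoi diagram [1], where no sums over data points are kept. Our lower bounds use the hypotheses of [8, 10].

***Our contributions.*** The table gives amortized time per step, for constant $s$ and at least $d$ steps.

| Method | Direct projection | This paper | Conditional lower bound |
|---|---|---|---|
| SGD ($q=0$), $k=2$ | $O(d)$ | $\tilde O(1)$ | |
| PS2GD, $k=2$ | $O(d)$ | $\tilde O(d^{1/2})$ | $d^{1/2-o(1)}$ |
| PS2GD, $k\ge3$ | $O(d)$ | $\tilde O(d^{1-1/(3k+10)})$ | $d^{1-1/(\lfloor k/2\rfloor+1)-o(1)}$ |

The upper bounds are deterministic and leave the iterates unchanged. They hold even if a constant fraction of the coordinates enter or leave the support at every step.

## 2 Projected Algorithms and Lazy PS2GD

An epoch of PS2GD starts at a snapshot $y_0=w_0\in\mathcal W$, draws its length $T\in[M]$, and computes
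$$y_t=\operatorname{proj}_{\mathcal W}(y_{t-1}+v+\Delta_t),\qquad t=1,\dots,T.\tag{2}$$
With stepsize $h$ and a mini-batch $A_t$ of size $b$,
$$v=-h\nabla F(w_0),\qquad \Delta_t=-\frac hb\sum_{i\in A_t}\big[g_i'(a_i^Ty_{t-1})-g_i'(a_i^Tw_0)\big]a_i .$$
We call $v$ the *drift*. Projected SGD with $q=0$ also has the form (2), with $v=0$ and a different sparse $\Delta_t$.

An *online implementation* receives the instance and $v$, and then the mini-batches one at a time. It must output the *margins* $a_i^Ty_{t-1}$, $i\in A_t$, before it sees $A_{t+1}$. The usual lazy updates are of this kind.

Since $\mathcal W$ is compact, Gordan's theorem gives a positive vector in the row space of $C$. It can be found in $O(d)$ time [16], so we assume that the first row of $C$ is positive.

Now let $k=2$. Write column $j$ of $C$ as $\gamma_j\pi_j$, with $\gamma_j>0$ and $\pi_j=(1,p_j)^T$. Put $\nu_j=v_j/\gamma_j$, and call $\xi_j=(p_j,\nu_j)$ the *site* of coordinate $j$. The projection of $\hat y=y_{t-1}+v+\Delta_t$ is $[\hat y-C^T\lambda]_+$, where $\lambda$ is any minimizer of
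$$\Phi(\lambda)=\tfrac12\|[\hat y-C^T\lambda]_+\|^2+c^T\lambda .$$
Define affine functions on the plane by $\ell_0=0$ and
$$\ell^\lambda(p,\nu)=\ell_{t-1}(p,\nu)+(1,p)\lambda-\nu,$$
and let $\ell_t=\ell^\lambda$ for the chosen minimizer. The *height* of coordinate $j$ after step $t$ is $H_j=y_{t,j}/\gamma_j+\ell_t(\xi_j)$. In these variables (2) reads
$$H_j\leftarrow H_j+\Delta_{t,j}/\gamma_j,\qquad\text{then}\qquad H_j\leftarrow\max\{H_j,\ell_t(\xi_j)\}.\tag{3}$$
We call the second operation a *flood*. A coordinate is *wet* for $\ell$ if $H_j\le\ell(\xi_j)$, and *dry* otherwise. Just before the flood,
$$\nabla\Phi(\lambda)=c-\sum_{j\text{ dry for }\ell^\lambda}\gamma_j^2\pi_j\big(H_j-\ell^\lambda(\xi_j)\big).\tag{4}$$
An affine formula for the gradient is thus determined by the sums, over the dry coordinates, of the *moments* $\Omega_j=\gamma_j^2\pi_j(1,p_j,\nu_j)$ and $\gamma_j^2\pi_jH_j$.

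> **Algorithm 1** (one lazy epoch, $k=2$)
>
> 1. Store the sites and the heights $H_j=w_{0,j}/\gamma_j$.
> 2. For $t=1,\dots,T$:
>    - Read the heights on the support of the mini-batch and compute $\Delta_t$.
>    - Add $\Delta_{t,j}/\gamma_j$ to these heights.
>    - Minimize $\Phi$ by parametric search, using (4).
>    - Flood with $\ell_t$.
> 3. Return $y_{T,j}=\gamma_j(H_j-\ell_T(\xi_j))$ for $j\in[d]$.

Coordinates whose heights lie on the same recent plane are stored together, as a convex polygon containing their sites. A flood cuts these polygons and joins the wet pieces. All cuts of one flood lie on a single convex curve, and this is why they can be processed together in time $\tilde O(\sqrt d)$.

## 3 Complexity Results

The proofs are in Appendix B.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $k=2$. A deterministic online implementation computes all margins and $y_T$ exactly in time $\tilde O((d+sT)\sqrt d)$. If the sites are collinear, and in particular if $v=0$, the time is $\tilde O(d+sT)$.*

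*Remark 3.* With one equation we may take all $p_j=0$, so the sites are collinear. Two equations are therefore the first case in which the drift can have a polynomial cost.

*Remark 4.* Let $q=0$ and $b=1$, suppose that the assumptions of [13] hold, and let $\kappa$ be the condition number defined there. For $h=1/(16L)$ and $M=\lceil64\kappa\rceil+1$, Theorem 1 of [13] gives the rate $2/3$ per epoch. Reducing the expected gap by a factor $\varepsilon$ then takes time $\tilde O((ns+d^{3/2}+\kappa s\sqrt d)\log(1/\varepsilon))$. Direct projection takes $O((ns+\kappa d)\log(1/\varepsilon))$.

For the lower bounds, fix $r\ge2$. In the problem OuMv$_r$ one is given $Q\subseteq[N]^r$ and then $N$ queries $(U_1,\dots,U_r)$. One must decide whether $Q$ meets $U_1\times\dots\times U_r$ before seeing the next query. The *OuMv$_r$ hypothesis* [10] says that no bounded-error algorithm takes total time $O(N^{r+1-\varepsilon})$ with $\varepsilon>0$. For $r=2$ it follows from the online matrix-vector (OMv) conjecture [8].

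Our reductions use numbers of $O(\log d)$ bits. They apply to the word RAM and to the real RAM, with the hypothesis read in the model of the implementation.

**Theorem 2.** *Assume the OMv conjecture, and let $k=2$ and $\varepsilon>0$. No online implementation of PS2GD has polynomial preprocessing time and then performs $T$ steps in expected time $O(Td^{1/2-\varepsilon})$. This holds even if all of the following are true:*

- *the problem is least squares with $q=0$, $b=1$, $s=4$, $h\le1/(16L)$ and $n,T=\Theta(d)$;*
- *the samples are independent and uniform;*
- *the margins may have error $d^{-c_0}$, for a suitable constant $c_0$.*

On these same instances, Theorem 1 runs projected SGD in polylogarithmic amortized time per step.

**Theorem 3.** *Fix $k$.*

1. *Let $\mathcal W=\{0\le w\le u,\ Cw=c\}$ be nonempty, with any $u\in\mathbb R^d$ and $C\in\mathbb R^{k\times d}$. If Assumption 1 holds with $s\le\sqrt d$, there is an exact deterministic online implementation with time $\tilde O(d+Td^{1-1/(3k+10)})$.*
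2. *Let $k\ge2$ and $r=\lfloor k/2\rfloor+1$, and assume the OuMv$_r$ hypothesis. For $\varepsilon>0$, no online implementation with polynomial preprocessing handles every sequence of samples in time $O(Td^{1-1/r-\varepsilon})$. This holds under Assumption 2, with the first and third restrictions of Theorem 2.*

Part 1 covers Assumption 2, by taking $u_j=c_1/C_{1j}$. It also covers the feature-sampled SVM dual of [13] with an offset and with individual weights on the examples.

An implementation might draw all of its samples in advance. Our construction gives a barrier for this as well. *Hopcroft's problem* asks whether any of $N$ points in the plane lies on any of $N$ lines. The best known bound, conjectured to be optimal, is $O(N^{4/3})$ [5].

**Proposition 4.** *Suppose that for $k=2$, under the first restriction of Theorem 2, all margins can be computed in time $O(d^{\,\beta})$, $\beta>1$, when the samples are known in advance. Then Hopcroft's problem with polynomially bounded integer data can be solved in time $O(N^\beta)$.*

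## 4 Conclusion

With two equations, the snapshot gradient raises the cost of a sparse projected step from polylogarithmic to $d^{1/2\pm o(1)}$, assuming the OMv conjecture. For $k\ge3$ our exponents do not match.

The lower bounds concern following the iterates of PS2GD for $\Theta(d)$ steps. They do not restrict other methods for (1). We have not analyzed rounding errors or run experiments.

## References

1. S. Allen, L. Barba, J. Iacono, S. Langerman. Incremental Voronoi diagrams. *Discrete Comput. Geom.* 58, 2017.
2. J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms* 1, 1980.
3. Y. Carmon, Y. Jin, A. Sidford, K. Tian. Coordinate methods for matrix games. *FOCS*, 2020.
4. T. Chan. Dynamic geometric data structures via shallow cuttings. *Discrete Comput. Geom.* 64, 2020.
5. T. Chan, D. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. *SODA*, 2022.
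6. J. Duchi, S. Shalev-Shwartz, Y. Singer, T. Chandra. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. *ICML*, 2008.
7. D. Eppstein, M. Overmars, G. Rote, G. Woeginger. Finding minimum area $k$-gons. *Discrete Comput. Geom.* 7, 1992.
8. M. Henzinger, S. Krinninger, D. Nanongkai, T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.
9. M. Henzinger, A. Lincoln, B. Saha. The complexity of average-case dynamic subgraph counting. *SODA*, 2022.
10. C. Jin, Y. Xu. Tight dynamic problem lower bounds from generalized BMM and OMv. *STOC*, 2022.
11. J. Konečný, J. Liu, P. Richtárik, M. Takáč. Mini-batch semi-stochastic gradient descent in the proximal setting. *IEEE J. Sel. Top. Signal Process.* 10, 2016.
12. J. Konečný, P. Richtárik. Semi-stochastic gradient descent methods. arXiv:1312.1666.
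13. J. Liu, M. Takáč. Projected semi-stochastic gradient descent method with mini-batch scheme under weak strong convexity assumption. arXiv:1612.05356.
14. J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.* 8, 1992.
15. N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *J. ACM* 30, 1983.
16. N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM* 31, 1984.
17. N. Megiddo, A. Tamir. Linear time algorithms for some separable quadratic programming problems. *Oper. Res. Lett.* 13, 1993.
18. C. Norton, S. Plotkin, É. Tardos. Using separation algorithms in fixed dimension. *J. Algorithms* 13, 1992.
19. F. Pedregosa, R. Leblond, S. Lacoste-Julien. Breaking the nonsmooth barrier: a scalable parallel method for composite optimization. *NeurIPS*, 2017.
20. M. Schmidt, N. Le Roux, F. Bach. Minimizing finite sums with the stochastic average gradient. *Math. Program.* 162, 2017.
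21. M. Sharir, P. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications.* Cambridge University Press, 1995.

## A Technical Results

A *test* on a vector asks for the sign of an affine function of that vector. A test on an affine function is a test on its coefficients. A *round* is a batch of tests chosen before any of them is answered.

The first lemma is a form of multidimensional parametric search [15, 16, 18]. We prove the version that we need.

**Lemma 1 (Search).** *Let $\Phi:\mathbb R^k\to\mathbb R$ be convex and differentiable, with a nonempty set $\Lambda^*$ of minimizers. Suppose that a procedure, the probe, runs in time $P\ge2$, accesses its input $\lambda$ only through $R\ge1$ rounds of tests, and returns either*

- *(a) an affine map $\Gamma$ with $\Gamma(\lambda)=\nabla\Phi(\lambda)$, or*
- *(b) a vector $g$ with $g^T(\lambda^*-\lambda)<0$ for all $\lambda^*\in\Lambda^*$.*

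*Then a minimizer can be computed in time $O(P)\,(R\log P)^{O(1)}$.*

**Lemma 2 (Strip queries).** *Let $m$ points in the plane have distinct abscissae and carry weights in a fixed-dimensional vector space. After $\tilde O(m^2)$ preprocessing, a weight can be changed in time $\tilde O(m)$. Given an interval $I$ and an affine function $f$, one can find in time $\tilde O(1)$, accessing $f$ only through tests:*

- *the total weight of the points with abscissa in $I$ and $f>0$, or $f\ge0$;*
- *a point at which $f$ takes its least positive value, if there is one.*

The next two lemmas are quoted from the literature.

**Lemma 3 (Dynamic envelopes [4]).** *A set of $m$ affine functions on $\mathbb R^2$ can be maintained deterministically in $O(\log^4m)$ amortized time per insertion or deletion, so that the smallest function at a query point is found in $O(\log^2m)$ time.*

A query to this structure consists of planar point locations and comparisons of function values. It therefore accesses the query point only through tests.

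**Lemma 4 (Simplicial partitions [14]).** *Fix $D\ge2$ and $\delta\in(0,1)$. In time $O(d\log d)$, any $d$ points of $\mathbb R^D$ can be divided into classes of size $\Theta(d^\delta)$, each enclosed in a simplex, so that every hyperplane crosses $O(d^{(1-\delta)(1-1/D)})$ of the simplices.*

A *group* is a set of coordinates that is created with arbitrary heights and afterwards changes only by floods and by removals. Some members are declared *free*, and their heights are stored explicitly. All members are free at creation. A free member ceases to be free when it is wet in a flood.

**Lemma 5 (Groups).** *Consider a group of at most $N$ members. Let $\varrho=1$ if the sites are collinear, and $\varrho=\sqrt N$ otherwise. If every flood comes with the list of its wet free members, the group can be maintained with these guarantees.*

1. *Creation, all removals and $T'$ floods take total time $\tilde O((N+T')\varrho)$. Members are declared free $O(N+T'\varrho)$ times.*
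2. *A height can be read in time $\tilde O(\varrho)$.*
3. *For any affine $\ell$, the moments of the dry non-free members can be summed in time $\tilde O(\varrho)$, accessing $\ell$ only through $\tilde O(1)$ rounds of tests.*

The last lemma shows that the multipliers of an actual run of PS2GD can be prescribed.

**Lemma 6 (Prescribing the multipliers).** *Suppose we are given $\pi_j\in\mathbb Z^k$ with $\pi_{j1}=1$ and $\nu_j\in\mathbb Z$ for $j\in[N]$, a program $\bar\lambda_1,\dots,\bar\lambda_T\in\mathbb Z^k$, and a nonempty set $\Theta\subset\mathbb Z$ of constant size. Let $U\ge2$ bound $N$, $T$ and the absolute values of all these integers. In time $O(N+T)$ one can construct a least-squares instance with the following properties.*

1. *It satisfies Assumption 2, with $d=N+T+k+2$, $q=0$, $b=1$, $s=4$ and $h\le1/(16L)$. Its numbers have $O(\log U)$ bits. Each row $a_i$ has a label in $\Theta$, and each label occurs $d+1$ times.*
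2. *Let $\theta_t$ be the label sampled at step $t\ge2$, and let $\theta_1=0$. Define*
$$\lambda_t=\bar\lambda_t+\theta_te_1,\qquad x_j(0)=0,\qquad x_j(t)=[x_j(t-1)+\nu_j-\pi_j^T\lambda_t]_+ .\tag{5}$$
*Then $\sum_jx_j(t)$ can be recovered from the margin at step $t+1$, in constant time per step. It suffices to know the margin within $U^{-c_1}$, for a constant $c_1$.*

## B Proofs

### B.1 Proof of Lemma 1

A *cut* is an open or closed halfspace containing $\Lambda^*$. If $\nabla\Phi(\bar\lambda)\ne0$, convexity gives the cut
$$\{\lambda:\nabla\Phi(\bar\lambda)^T(\lambda-\bar\lambda)<0\}.\tag{6}$$
We show by induction on the dimension of an affine subspace $V$ that, within the stated time, we can either find a global minimizer or find $(R\log P)^{O(1)}$ cuts whose intersection misses $V$. If $V$ is a point, one probe suffices.

Otherwise let $Z$ be the intersection of $V$ with the cuts found so far. We stop if $Z$ becomes empty or a minimizer is found. After the induction hypothesis is applied to a hyperplane of $V$, the convex set $Z$ misses that hyperplane, so it lies strictly on one side. We can thus answer any query about the side of a hyperplane, consistently with every point remaining in $Z$.

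Megiddo's search [16] determines the signs of $m$ affine functions at an unknown point in fixed dimension, using $O(\log m)$ such queries and $O(m)$ time. We use it to simulate the probe round by round, with $O(R\log P)$ recursive calls. The output is valid for every $\lambda$ in the final set $Z$.

In case (b), let $\beta=\inf_Zg^T\lambda$, which is finite. Add the cut $g^T\lambda<\beta$ if the infimum is attained, and $g^T\lambda\le\beta$ if it is not. This cut misses $Z$.

In case (a), continuity gives $\nabla\Phi=\Gamma$ on the polyhedron $\overline Z$. There $\Phi$ is, up to a constant, a known convex quadratic that is bounded below. Compute its minimizer $\bar\lambda$ over $\overline Z$. If $\Gamma(\bar\lambda)=0$ we are done. Otherwise (6) misses $\overline Z$, by the optimality of $\bar\lambda$.

The auxiliary problems have fixed dimension and $(R\log P)^{O(1)}$ constraints, so they can be solved by enumerating faces. This completes the induction. For $V=\mathbb R^k$ the cuts cannot have empty intersection, so a minimizer is found. ∎

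### B.2 Proof of Lemma 2

First take $I=\mathbb R$. Sort the points $(p,\nu)$ by $\nu-\sigma p$, and let $\sigma$ run from $-\infty$ to $\infty$. The order changes by $\binom m2$ adjacent transpositions, with simultaneous ones performed in sequence. Record the successive occupants of each position.

The set of the first $i$ points changes only when positions $i$ and $i+1$ are exchanged. For each $i$, store the initial weight of this set and its successive changes in a tree of prefix sums. A point contributes to at most $m$ initial weights and $m-1$ changes. This gives the update time.

For a query, binary search finds a moment at which the order is monotone in $f$. A second binary search finds the position at which $f$ changes sign. The required weight is that of a prefix or its complement, and the required point is next to that position.

For general $I$, build this structure at every node of a balanced tree over the abscissae. ∎

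### B.3 Proof of Lemma 5

Let $\phi$ be the maximum of all flooding functions since the group was created, with $\phi=-\infty$ initially. This convex function is never stored. Call a member *active* once it has been wet in a flood. By (3),
$$H_j\ge\phi(\xi_j)\ \text{ for all members, with equality for active members.}\tag{7}$$

**Collinear sites.** Here the free members are exactly the inactive ones. Keep the active members in a balanced tree ordered along the line, with one leaf per distinct site and with subtree sums of the moments.

Since $\phi-\ell$ is convex, the wet leaves form an interval. Binary searches for the minimum of $\phi-\ell$ over the leaves, and then for the two ends, find this interval. A flood assigns $\ell$ to the interval by lazy tags and inserts the wet free members. The moments under a tag are determined by the sum of the $\Omega_j$. Every operation takes $\tilde O(1)$ time, and each member is inserted at most once.

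**Strips.** In the general case, merge coincident sites and shear the plane so that distinct sites have distinct abscissae. The *weight* of a site is the sum of $\Omega_j$ over its active members. Draw $O(\sqrt N)$ vertical walls that avoid the sites, so that each strip contains at most $\sqrt N$ sites. Build Lemma 2 in every strip, in total time $\tilde O(N^{3/2})$.

**Polygons.** Divide the floods into phases of length $\lceil\sqrt N\rceil$. At the start of each phase, declare all members free. For each flood $\ell_\tau$ of the current phase we keep a compact convex polygon $K_\tau$, possibly degenerate or empty, subject to three invariants:

- (I1) the polygons are pairwise disjoint;
- (I2) $\phi=\ell_\tau$ on $K_\tau$;
- (I3) an active member is non-free if and only if its site lies in a polygon.

The height of a non-free member is the maximum, at its site, of the functions of the current phase. This proves part 2. At the end of a phase, Lemma 3 gives all heights in time $\tilde O(N)$, and the polygons are discarded.

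Store the upper and lower boundary of each polygon in balanced trees, with edges subdivided at the walls. An upper edge stores the weight on or below it. A lower edge stores the weight strictly below it. In both cases we use the half-open range of abscissae of the edge. Counting points in polygons by such edge sums is a standard device; see [7]. The weight under a boundary, over any interval of abscissae, now follows from subtree sums and $O(1)$ strip queries.

Activating or removing a member changes one strip and at most two edges of each polygon. This costs $\tilde O(\sqrt N)$ and happens at most twice per member.

**The cuts lie on a convex curve.** Fix an affine $\ell$, and put $f_\tau=\ell_\tau-\ell$. If $f_\tau$ is not constant, call $K_\tau\cap\{f_\tau=0\}$ the *chord* of $K_\tau$.

The set $\mathcal R=\{\ell\ge\phi\}$ is convex and is contained in $\{f_\tau\le0\}$. By (I2) it contains the chord. Each nonempty chord therefore lies in $\mathcal R$ and on a supporting line of $\mathcal R$. A chord that passes from one side of a wall to the other must contain the top or the bottom point of $\mathcal R$ on that wall. By (I1), at most two chords do so. Hence
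$$\text{there are }O(\sqrt N)\text{ pairs of a chord and a strip that it meets.}\tag{8}$$

**Summing the dry members.** By (7), (I2) and (I3), it suffices to find the weight in $K_\tau\cap\{f_\tau>0\}$ for every $\tau$. The other moment follows because $H_j=\ell_\tau(\xi_j)$ there.

Along the upper boundary of $K_\tau$, the function $f_\tau$ is convex or concave in the abscissa. The same holds along the lower boundary. Binary search therefore divides the site abscissae in the range of $K_\tau$ into $O(1)$ intervals, according to whether $f_\tau>0$ at the top and at the bottom of the vertical section.

On each interval the dry section is empty, or lies between the two boundaries, or lies between one boundary and the chord. Its weight is a difference of two sums. A boundary sum costs $\tilde O(1)$, and a chord sum costs one query per strip. By (8) the total is $\tilde O(\sqrt N)$.

Every decision that depends on $\ell$ is a test, and all polygons and strips can be processed in parallel. This proves part 3.

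**Flooding.** First activate the wet inactive members. For each $\tau$, choose $\epsilon_\tau>0$ smaller than every positive value of $f_\tau$ at a site in $K_\tau$. Set
$$K_{\rm new}=\operatorname{conv}\Big(\bigcup_\tau\big(K_\tau\cap\{f_\tau\le0\}\big)\ \cup\ \{\xi_j: j\text{ wet and free}\}\Big),$$
and replace $K_\tau$ by $K_\tau\cap\{f_\tau\ge\epsilon_\tau\}$.

By (7) and (I2), all the sets inside the convex hull lie in $\mathcal R$, so $K_{\rm new}\subseteq\mathcal R$. The remaining old polygons avoid $\mathcal R$. This gives (I1) and (I2).

Every wet member has its site in $K_{\rm new}$. Conversely, an active member with its site in $K_{\rm new}$ is wet, either because it was just activated or by (7). Dry non-free members stay in their polygons, by the choice of $\epsilon_\tau$. This gives (I3).

It remains to bound the cost. A polygon without a chord is kept or transferred whole. For any other polygon, let $J$ be the union of the strips that meet its chord and their neighbors. Take $\epsilon_\tau$ smaller than both of the following:

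- the least positive value of $f_\tau$ at a site in $J$, found by Lemma 2;
- the minimum of $|f_\tau|$ on the closure of $K_\tau\setminus J$, which consists of at most two convex polygons avoiding the chord.

Both new edges then lie in $J$. An old edge that is split lies in a single strip. By (8), all the cutting takes time $\tilde O(\sqrt N)$.

The wet pieces are disjoint convex polygons. The support functions of two of them cross only at their two outer common tangents, which binary search finds in time $\tilde O(1)$. The upper envelope of the support functions is therefore a Davenport–Schinzel sequence of order two. It has $O(\sqrt N)$ arcs and is computed by divide and conquer in time $\tilde O(\sqrt N)$ [21]. Splitting and concatenating the boundary trees gives the hull of the pieces.

Insert the $m$ wet free sites into this hull, at cost $\tilde O(1)$ each. Only then subdivide the $O(\sqrt N+m)$ new edges and compute their weights. They lie on one convex polygon, so they cross each wall at most twice.

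Apart from activations, the flood costs $\tilde O(\sqrt N+m)$. The values of $m$ sum to at most $N$ in each phase, and there are at most $1+T'/\sqrt N$ phases. This proves part 1. ∎

### B.4 Proof of Lemma 6

Let $\eta$ be a sufficiently large negative power of $U$. In this proof $O^*$ hides polynomials in $U$ that do not depend on $\eta$. Put $G=2U+1$, $\bar\lambda_{T+1}=0$, and
$$\omega_\tau=Ge_1+\bar\lambda_{\tau+1}-\bar\lambda_\tau .$$
Then $\omega_{\tau1}\ge1$, and
$$\sum_{\tau\ge t}\omega_\tau=G(T-t+1)e_1-\bar\lambda_t.\tag{9}$$

**The instance.** The variable is $w=(X,z)$ with $z\in\mathbb R^k$. The table lists the entries of $X$ and the corresponding columns of a matrix $\Pi$.

| Entry | Column of $\Pi$ | Initial value | Drift |
|---|---|---|---|
| $x_j$, $j\in[N]$ | $\pi_j$ | $0$ | $\nu_j$ |
| $\psi_\tau$, $\tau\in[T]$ | $\omega_\tau$ | $\tau\eta^{-2}$ | $-\eta^{-2}$ |
| $\chi_1$ | $\eta^6e_1$ | $\eta^{-5}$ | $-2\eta^{-5}$ |
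| $\chi_2$ | $\eta^6e_1$ | $(T+1)\eta^{-5}$ | $-\eta^{-5}$ |

The $\psi_\tau$ reach zero one after another and generate the program. The entries $\chi_1,\chi_2$ supply a constant term and a term linear in time to the margins.

The vector $z$ starts at $z_0=\eta^{-2}\mathbf 1$ and has drift $\eta^{-1}GTe_1$. Let
$$\mathcal W=\{(X,z)\ge0:\ z+\eta\Pi X=z_0+\eta\Pi X_0\}.$$
The first equation bounds $X$, and $X$ determines $z$. So $\mathcal W$ is compact.

For $\theta\in\Theta$, let $a^\theta$ have the entries $\eta$, $\eta^3\theta$ and $-\eta^3G$ at $z_1$, $\chi_1$ and $\chi_2$. The rows with label $\theta$ are $a^\theta$ and $a^\theta+\eta^8e_j$ for $j\in[d]$. Take $h=1$, and note that $L=O^*(\eta^2)\le1/16$.

We choose the least-squares targets by prescribing the residuals at $w_0$. For one fixed label, give $a^\theta+\eta^8e_j$ the residual $-n\eta^{-8}v_j$, and give $a^\theta$ the residual $n\eta^{-8}\sum_jv_j$. Give all other rows residual zero. Then $-\nabla F(w_0)$ is the required drift $v$.

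**An ideal trajectory.** Define $\tilde y_t=(X_t,z_t)$ by
$$X_t=[X_{t-1}+v_X-\Pi^T\lambda_t]_+,\qquad z_t=z_0-\eta\Pi(X_t-X_0).$$
Its entries $x_j(t)$ are those of (5) and are $O^*(1)$. For small $\eta$ and $t\ge1$,
$$\psi_\tau(t)=\big[(\tau-t)\eta^{-2}-\omega_\tau^T(\lambda_1+\dots+\lambda_t)\big]_+=[\tau-t]_+\eta^{-2}+O^*(1),\tag{10}$$
$$\chi_1(t)-\chi_1(0)=-\eta^{-5},\qquad \chi_2(t)-\chi_2(0)=-t\eta^{-5}+O^*(\eta^6).$$
Hence $z_t=z_0+O^*(\eta^{-1})>0$. The optimality conditions, with multiplier $\lambda_t/\eta$, show that
$$\tilde y_t=\operatorname{proj}_{\mathcal W}\big(X_{t-1}+v_X,\ z_t+\lambda_t/\eta\big).\tag{11}$$
By (9) and (10),
$$z_t+\lambda_t/\eta=z_{t-1}+\eta^{-1}\big(\theta_t+G(T-t+1)\big)e_1+O^*(\eta).\tag{12}$$

**Comparison with PS2GD.** A step with row $a$ applies the map
$$y\mapsto\operatorname{proj}_{\mathcal W}\big(y+v-aa^T(y-w_0)\big),$$
which is nonexpansive because $\|a\|\le1$. For the row sampled at step $t$,
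$$a^T(\tilde y_{t-1}-w_0)=-\eta^{-2}\big(\theta_t-G(t-1)\big)+O^*(1).$$
This also holds at $t=1$, since $\theta_1=0$. The correction $-aa^T(\tilde y_{t-1}-w_0)$ is thus $\eta^{-1}(\theta_t-G(t-1))+O^*(\eta)$ at $z_1$, and $O^*(\eta)$ elsewhere.

By (12), the point to be projected is within $O^*(\eta)$ of the argument in (11). So the step sends $\tilde y_{t-1}$ to within $O^*(\eta)$ of $\tilde y_t$. Summing these errors gives $\|y_t-\tilde y_t\|=O^*(\eta)$. Both points satisfy the equations of $\mathcal W$, so their $z$-parts differ by only $O^*(\eta^2)$.

For $t\ge1$ and any row $a$ with label $\theta$, it follows that
$$a^T(y_t-w_0)=-\eta^2\Big[\sum_jx_j(t)+\sum_\tau\omega_{\tau1}\big(\psi_\tau(t)-\psi_\tau(0)\big)\Big]-\eta^{-2}(\theta-Gt)+O^*(\eta^3).$$
In (10), $\psi_\tau(t)$ is positive for $\tau>t$ and zero for $\tau<t$. The sum over $\tau$ can therefore be computed in constant time from suffix sums of $\omega_{\tau1}$, $\tau\omega_{\tau1}$ and $\omega_{\tau1}\omega_\tau$. A margin with error at most $\eta^3$ determines the integer $\sum_jx_j(t)$ within $O^*(\eta)<1/2$. ∎

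### B.5 Proof of Theorem 1

Let $\varrho=1$ for collinear sites and $\varrho=\sqrt d$ otherwise.

**Groups.** Start with all coordinates in one group. When $\Delta_t$ changes a height, remove that coordinate from its group and make it a group of rank $0$. Whenever two groups have the same rank $i$, read their heights and replace them by a newly created group of rank $i+1$. Restart with a single group after every $d$ changes.

There are $O(\log d)$ groups at any time. A group of rank $i$ has at most $2^i$ members and is created once per $2^i$ changes. By Lemma 5, the total cost of maintaining the groups and reading heights is $\tilde O((d+sT)\varrho)$. The same bound holds for the number of times that coordinates are declared free.

**Free coordinates.** Keep the total moments of the free coordinates. Also keep a balanced tree over $[d]$. At each node, use Lemma 3 to store the functions $g\mapsto H_j-g^T\xi_j$ of the free coordinates below it. One query, at the gradient of $\ell$, tells whether any of them is wet for $\ell$.

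Given $K\ge1$, descend the tree level by level, retaining up to $2K+1$ nodes that contain a wet free coordinate. This lists either all wet free coordinates or $2K+1$ of them. It takes time $\tilde O(K)$ and $\tilde O(1)$ rounds of tests.

**Finding the multiplier.** At every minimizer of $\Phi$, the wet coordinates are exactly the zeros of $y_t$. Let $K^*$ of them be free, and suppose that $K\ge K^*$. We construct a probe. Note that tests on $\ell^\lambda$ are tests on $\lambda$.

If at most $2K$ free coordinates are wet for $\ell^\lambda$, subtract their moments from the total and apply Lemma 5(3) to every group. By (4) this gives an answer of type (a).

Otherwise, let $\bar p$ be the median of $p_j$ over $2K+1$ wet free coordinates. We claim that $(1,\bar p)^T$ is an answer of type (b). If not, then for some minimizer $\lambda^*$ the affine function $p\mapsto(1,p)(\lambda^*-\lambda)$ is nonnegative at $\bar p$. It is then nonnegative on a closed half-line starting at $\bar p$. That half-line contains $p_j$ for at least $K+1$ of the listed coordinates, and these are all wet at $\lambda^*$. This contradicts $K\ge K^*$.

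Lemma 1 now finds a minimizer in time $\tilde O(\varrho+K)$. Since $K^*$ is unknown, try $K=1,2,4,\dots$. Stop each attempt at its time bound, and accept a point only when a probe confirms that $\nabla\Phi=0$. Answers of type (a) are correct for every $K$, so this is safe.

The search, including the list of wet free coordinates needed for the flood, costs $\tilde O(\varrho+K^*)$. These $K^*$ coordinates then cease to be free. Hence the sum of $K^*$ over all steps is at most the number of declarations, which was bounded above. ∎

### B.6 Proof of Theorem 3, Part 1

The projection of $\hat y$ has entries $\operatorname{clip}_{[0,u_j]}(\hat y_j-C_j^T\lambda)$, where $C_j$ is column $j$. Here $\lambda$ minimizes a convex differentiable function with gradient
$$c-\sum_jC_j\operatorname{clip}_{[0,u_j]}(\hat y_j-C_j^T\lambda).$$
A minimizer exists because the constraints are polyhedral and feasible.

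Let $D=k+3$ and $\delta=1/(3D+1)$, and use phases of $B=\lceil d^\delta\rceil$ steps. At the start of a phase, apply Lemma 4 to the points $\zeta_j=(y_j,v_j,u_j,C_j)\in\mathbb R^D$. Intersect the simplices with a bounding box, so that each class has a bounded cell with $O(1)$ vertices. Since $(1-\delta)/D=3\delta$, the classes crossed by one hyperplane contain $O(d^{1-3\delta})$ points.

Some coordinates are stored explicitly. Each other class has a *label*: a linear function $f$ such that every remaining member has current value $f(\zeta_j)$. The class also stores $\sum C_j\zeta_j^T$ over these members. Initially all labels equal the first coordinate function. A coordinate changed by $\Delta_t$ leaves its class and becomes explicit.

For a label $f$ and a multiplier $\lambda$, define on $\zeta=(y',v',u',C')$ the linear function
$$f^\lambda(\zeta)=f(\zeta)+v'-\lambda^TC' .$$
Call a class *crossed* if $f^\lambda$ or $f^\lambda-u'$ takes both strict signs at the vertices of its cell. In an uncrossed class, one of the functions $0$, $u'$, $f^\lambda$ gives the new value of every member. After the multiplier is found, we use that function as the new label, and we make the members of crossed classes explicit.

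The number of distinct labels grows by at most two per step. So for every $\lambda$, the crossed classes contain $O(Bd^{1-3\delta})$ points. Throughout the phase, the number of explicit coordinates is
$$O(B^2d^{1-3\delta}+sB)=O(d^{1-\delta}).$$

A probe first tests the vertices of all cells. In a second round it tests the explicit coordinates and the members of crossed classes. The stored sums account for the uncrossed classes. The probe thus returns an answer of type (a) in time $O(d^{1-\delta})$.

By Lemma 1 a step costs $\tilde O(d^{1-\delta})$. Starting a phase costs $\tilde O(d)$. ∎

### B.7 Proof of Theorem 2 and of Theorem 3, Part 2

Let $r=\lfloor k/2\rfloor+1$. We may assume $\varepsilon<1/2$. We first answer queries on a set $Q\subseteq[m]^r$. Put $S=3m^{r+1}$ and $K=10rm^2$.

**The program.** Apply Lemma 6 with one coordinate for each $j=(\alpha,\beta,\iota_3,\dots,\iota_r)\in Q$, where
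$$\nu_j=-2S\alpha,\qquad \pi_j=\big(1,\ \alpha^2-2\alpha(m+\beta)+1,\ \iota_3,\iota_3^2,\dots,\iota_r,\iota_r^2\big)^T.$$
Append a zero to $\pi_j$ if $k$ is odd.

The program consists of $m^{r-1}$ identical blocks, one for each query. Number the steps of a block $t=t_0,\dots,2m$, where $t_0=-(r-2)m$. Step $t_0$ is a *reset*: its $\bar\lambda$ is a polynomially large multiple of $e_1$, which makes every $x_j$ zero.

Let $\sigma_t$ and $\Lambda_t$ be the sums of $\theta_\tau$ and $\bar\lambda_\tau$ over $t_0<\tau\le t$. Put $\ell_t(j)=\pi_j^T\Lambda_t+\sigma_t-t\nu_j$. By (5),
$$H_j(t):=x_j(t)+\ell_t(j)=\max_{t_0\le\tau\le t}\ell_\tau(j).$$
Assign the steps $t_0<t\le0$ bijectively to the pairs $(e,i)$ with $3\le e\le r$ and $i\in[m]$. Choose the program so that $\ell_t=S\bar\ell_t+\sigma_t$, where
$$\bar\ell_t(j)=\begin{cases}2\alpha t_0,&t=t_0,\\ 2\alpha t-K-2K(\iota_e-i)^2,&t\text{ is assigned to }(e,i),\\ \alpha^2-(\alpha-t)^2,&1\le t\le m,\\ \alpha^2+2\alpha(t-m-\beta)+1,&m<t\le2m.\end{cases}$$
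This is possible because each $\bar\ell_t(j)-2\alpha t$ is an integer linear form in $\pi_j$. All data are polynomial in $m$, and $d,n,T=\Theta(m^r)$.

**The labels.** For $r=2$, take $\Theta=\{0,1\}$ and call every $j$ a *survivor*. Then $0\le\sigma_t\le2m<S$.

For $r\ge3$, take $\Theta=\{0,\pm1,\pm2KS,1-2KS\}$. Given a query, choose the labels so that

- at the step assigned to $(e,i)$, we have $\sigma_t=2KS$ if $i\notin U_e$, and $\sigma_t=0$ otherwise;
- for $t\in[m]$, we have $\sigma_t=1$ if $t\in U_1$, and $\sigma_t=0$ otherwise;
- for $t>m$, we have $\sigma_t=0$.

Call $j$ a survivor if $\iota_e\in U_e$ for all $e\ge3$. A non-survivor reaches height at least $8rm^2S$ by time $0$, and this exceeds every later $\ell_t(j)$. Its height therefore stays a multiple of $S$ for the rest of the block.

**Reading the answer.** In both cases a survivor has $\ell_t(j)\le0$ for $t\le0$. Fix $0\le\beta'<m$ and let $t=m+\beta'$. From the formula for $\bar\ell$, the maximum defining $H_j(t)$ for a survivor is attained at time $\alpha$ if $\beta>\beta'$, and at time $t$ otherwise. Hence, modulo $S$,
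$$\sum_jx_j(t)+|Q|\,\sigma_t\equiv\sum_{\text{survivors},\ \beta>\beta'}\sigma_\alpha\ +\ \sigma_t\cdot\#\{\text{survivors with }\beta\le\beta'\}.$$
Lemma 6 gives the left side. The last term is known from a precomputed table when $r=2$, and it vanishes when $r\ge3$. The remaining sum lies in $[0,S)$, so it is determined.

Taking differences, we learn by the end of the block, for every $\beta\in[m]$,
$$P_\beta=\sum_{\text{survivors with second index }\beta}\sigma_\alpha .$$
For $r\ge3$, the answer to the query is yes exactly when $P_\beta>0$ for some $\beta\in U_2$.

**Uniform samples.** For $r=2$, regard $Q$ as a matrix, so that $P=Q^T(\sigma_1,\dots,\sigma_m)^T$. We use the standard random self-reduction for linear maps, applied to OMv in [9]. The map $(\theta_1,\dots,\theta_m)\mapsto(\sigma_1,\dots,\sigma_m)\bmod2$ is a bijection of $\{0,1\}^m$.

Given $u\in\{0,1\}^m$, draw $\rho\in\{0,1\}^m$ uniformly. Run two copies of the implementation, one with $\sigma\equiv\rho$ and one with $\sigma\equiv\rho+u$. Draw all other labels, and the row within each label, uniformly. Each copy by itself receives independent uniform samples, so its expected time bound applies. The sum of the two outputs is $Q^Tu$ modulo $2$.

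Let $u$ be the indicator of a uniformly random subset of $U_1$. If $Q$ misses $U_1\times U_2$, all entries of $Q^Tu$ indexed by $U_2$ are zero. Otherwise one of them is odd with probability at least $1/2$. A logarithmic number of pairs of copies makes the error probability inverse polynomial.

**Total time.** An implementation with time $O(Td^{1-1/r-\varepsilon})$ thus answers $m^{r-1}$ queries in amortized time $\tilde O(m^{r-r\varepsilon})$ each, after preprocessing polynomial in $m$.

Given an OuMv$_r$ instance on $[N]^r$, split it into $O((N/m)^r)$ subcubes of side $m$. Take $m$ to be a small fixed power of $N$, so that $m^{r-1}\le N$ and the preprocessing for one subcube costs $O(\sqrt N)$. Send every query to every subcube. After each $m^{r-1}$ queries, restore the preprocessed state by undoing the writes to memory.

The total expected time is $N^{r+1/2}+N^{r+1}m^{-r\varepsilon}$, up to logarithmic factors. By Markov's inequality this gives a bounded-error algorithm that contradicts the hypothesis. ∎

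### B.8 Proof of Proposition 4

Let $V$ bound the absolute values of the coordinates of the points $(p_j,\nu_j')$ and of the integer coefficients of the lines. Vertical lines are handled by sorting. Apply Lemma 6 with $\pi_j=(1,p_j)^T$, $\nu_j=3V^2\nu_j'$ and $\Theta=\{0\}$. A reset followed by a step with multiplier $\lambda$ yields
$$Y(\lambda)=\sum_j[\nu_j-\pi_j^T\lambda]_+ ,$$
whatever samples are drawn.

For a line $\nu'=\alpha_0+\alpha_1p$, let $\lambda$ be an integer vector nearest to $3V^2(\alpha_0,\alpha_1)$. A point on the line has $|\nu_j-\pi_j^T\lambda|\le V$. A point off the line is at vertical distance at least $1/V$ from it, so $|\nu_j-\pi_j^T\lambda|\ge2V$. Therefore
$$Y(\lambda-2Ve_1)-2Y(\lambda)+Y(\lambda+2Ve_1)=\sum_j\big[\,2V-|\nu_j-\pi_j^T\lambda|\,\big]_+$$
is positive exactly when the line contains a point. A program of $O(N)$ steps handles all lines, and $d=O(N)$. ∎
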